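\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}[theorem]{Problem}
\newcommand{\E}{\mathcal{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\x}{\mathbf{x}}

\title{\LARGE \bf Sharp Mixing Rates on Convex Domains for \\ Diffusive Swarms in Time-Varying Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we estimate how fast a swarm of independent robots forgets its initial distribution when each robot has diffusivity $1/F$, where $F$ is a locally measured scalar field. Elamvazhuthi, Adams, and Berman proved exponential convergence, with unspecified constants, for static fields and square-integrable initial densities. We allow arbitrary initial distributions and fields that are only measurable in space and time. The field must be bounded above and away from zero on bounded time intervals, but our mixing estimates do not depend on the lower bound. On a convex domain of diameter $d$, in any dimension, we show that if $F\le \bar F$, then any two swarm distributions are within $625\,e^{-\pi^2t/(d^2\bar F)}$ in total variation at time $t$. The exponent is optimal. When the mean of the field is also constrained, we determine the worst-case mixing time up to absolute constants. In addition, we obtain a pointwise coverage estimate for static fields and a tracking estimate for targets that move at bounded speed in $L^1$. Explicit examples supply the lower bounds.
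\end{abstract}

\section{INTRODUCTION}

Coverage by a robotic swarm can be specified through a configuration of the robots \cite{cortes} or through their spatial distribution \cite{mesquita}. The second formulation suits robots that can neither localize nor communicate. For such robots, Elamvazhuthi, Adams, and Berman \cite{eab} proposed a random motion whose diffusivity is inversely proportional to the measured value of a field $F$. Their main theorem concerns a static field, bounded above and away from zero, on a bounded convex domain. It states that a square-integrable swarm density converges to a multiple of $F$ in a weighted $L^2$ norm, with a decay factor $Me^{-\omega t}$. The constants are not estimated. As those authors point out, one therefore cannot tell in advance how long the swarm must run in an unknown field.

Several later works have developed this approach. Exponential stabilization of a fixed density was extended to nonholonomic agents in \cite{eb}. Other controllers use feedback from the swarm density \cite{zheng,emerick}, which the robots must then estimate. The closest quantitative results that we know are those of Engquist, Ren, and Yang, who studied the same diffusion as a sampler \cite{ery} and, with a particular annealing schedule, as an optimizer \cite{ery2}. The explicit estimates in \cite{ery} concern a fixed target and involve the initial $\chi^2$ or Kullback--Leibler divergence, which is infinite for robots released from one point. Lower bounds on the relevant eigenvalue under integrability conditions on a static field can be found in \cite{men}.

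Less is known when the field changes in time, because the weighted norm then changes too. Estimates for time-inhomogeneous Markov chains address this difficulty by assuming that the distributions remain comparable to a fixed measure \cite{sz} or that the environment is monotone \cite{moumeni}. Mixing of elliptic diffusions can be obtained by coupling \cite{dmv}, and the Harnack inequality of Krylov and Safonov \cite{ks} applies to measurable coefficients. However, the constant in that inequality depends on the dimension and on $\sup F/\inf F$.

Our main result, Theorem \ref{thm:main}, needs no regularity, monotonicity, or slow variation of the field. We keep the two-sided bounds of \cite{eab} on bounded time intervals, but the lower bound is only a qualitative assumption. On a convex domain, we show that any two swarms merge in total variation at the optimal exponential rate, with a prefactor that is independent of the field, the initial distributions, and the dimension. We also find the order of the worst-case mixing time in terms of the diameter $d$, the dimension, and the peak and mean of the field. For fields of mean at most $1$ and peak at most $\kappa\ge1$, this order is $d^2$ on an interval, $d^2\log(e\kappa)$ in the plane, and $d^2\kappa^{1/3}$ in three dimensions. For static fields, the swarm density approaches the target in pointwise relative error on the same time scale. Theorem \ref{thm:lip} treats nonconvex Lipschitz domains in $\mathbb{R}^n$, with constants that are not explicit, under an $L^p$ bound on the field with $p>n/2$.

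Our analysis replaces the weighted norm by the $H^{-1}$ norm, which does not depend on the field. The energy identity for this norm is known: it underlies the duality estimate of Pierre and Schmitt \cite{ps} and its later forms \cite{moussa,bmm}. By itself, it neither applies to point masses in dimension two or more nor controls total variation at a given time. We combine it with contraction in $L^1$ and apply the method of Nash \cite{nash}, in the form due to Coulhon \cite{coulhon}, to the $H^{-1}$ norm of the difference of two solutions. Only the heat kernel of the ordinary Laplacian then has to be estimated.

\section{PROBLEM FORMULATION}

The agents move in a bounded connected open set $\Omega\subset\mathbb{R}^n$ with Lipschitz boundary. Let $m$ be Lebesgue measure on $\Omega$, normalized to have mass one. All $L^p$ norms refer to $m$. We identify a function $f$ with the measure $f\,dm$, and we also write $\|\cdot\|_1$ for the total variation norm of a signed measure on $\bar\Omega$.

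A {\it field} is a Borel function $F:\bar\Omega\times[0,\infty)\to(0,\infty)$ such that $F$ and $w=1/F$ are bounded on bounded time intervals. It is {\it static} if it does not depend on time. We write $F_t=F(\cdot,t)$ and define the target density $\mu_t=F_t/\|F_t\|_1$. Under the control law of \cite{eab}, the position of an agent satisfies
\begin{equation}\label{eq:sde}
d\mathbf{X}(t)=\sqrt{2w(\mathbf{X}(t),t)}\,d\mathbf{W}+d\psi(t),
\end{equation}
where $\mathbf{W}$ is a Wiener process and $\psi$ enforces normal reflection. A constant control gain can be absorbed into $F$. With $\mathbf{n}$ the outward normal, the distribution $y$ of the agents obeys
\begin{equation}\label{eq:pde}
\frac{\partial y}{\partial t}=\Delta(wy)\ \text{ in }\Omega,\qquad \mathbf{n}\cdot\nabla(wy)=0\ \text{ on }\partial\Omega .
\end{equation}

For two probability-valued solutions $y_1,y_2$, we set
\[
\delta(t)=\tfrac12\|y_1(t)-y_2(t)\|_1 .
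\]
If the field is static, then $\mu=\mu_t$ is a solution, and the choice $y_2=\mu$ makes $\delta$ the coverage error. Our prior information about the field consists of numbers $\bar F>0$ and $\theta\in(0,1]$ with
\begin{equation}\label{eq:class}
F\le\bar F,\qquad \|F_t\|_1\le\theta\bar F\quad\text{for all }t\ge0 .
\end{equation}
The value $\theta=1$ adds no restriction to the first bound.

\begin{problem}\label{pr:mix}
Consider all convex domains in $\mathbb{R}^n$ of diameter $d$, all fields satisfying \eqref{eq:class}, and all pairs of solutions. Find the worst exponential decay rate of $\delta$ for $\theta=1$. For every $\theta$, find the order of the {\it worst-case mixing time}, the least time after which $\delta\le1/4$ is guaranteed.
\end{problem}

\begin{problem}\label{pr:track}
In the same setting, bound $\|y(t)-\mu_t\|_1$ in terms of the speed at which $\mu_t$ changes.
\end{problem}

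\section{PRELIMINARIES}

In this section, we define solutions and collect the facts that we need about the Neumann Laplacian. Let $0=\lambda_0<\lambda_1\le\cdots$ be the eigenvalues of $-\Delta$, with orthonormal eigenfunctions $\varphi_0=1,\varphi_1,\dots$. The semigroup $P_s=e^{s\Delta}$ is strongly continuous on $C(\bar\Omega)$. It has a continuous, symmetric, nonnegative kernel $p_s$ with respect to $m$, and
\begin{equation}\label{eq:K}
K(s):=\max p_s\le C_\Omega\,s^{-n/2},\qquad 0<s\le1;
\end{equation}
see \cite{bh,davies,nittka}. Hence the $\varphi_k$ are continuous, their span is dense in $C(\bar\Omega)$, and a measure $y$ is determined by its coefficients $\hat y_k=\int\varphi_k\,dy$. By weak compactness, a bound $\|y\|_1\le N$ passes to coefficientwise limits, and so does nonnegativity.

We define the {\it energy} of $y$ by
\[
\E(y)=\sum_{k\ge1}\hat y_k^2/\lambda_k .
\]
Let $\mathcal{H}$ be the Hilbert space of coefficient sequences with squared norm $\hat y_0^2+\E(y)$, which is the dual of $H^1(\Omega)$. Let $\mathcal{Z}$ be the set of signed measures with zero mass and finite energy. The weak form of \eqref{eq:pde} is, for all $k$ and $s\le t$,
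\begin{equation}\label{eq:weak}
\hat y_k(t)=\hat y_k(s)-\lambda_k\int_s^t\!\!\int w(\cdot,r)\varphi_k\,dy(r)\,dr .
\end{equation}

\begin{definition}
A \textbf{swarm solution} is a weakly continuous family $(y(t))_{t\ge0}$ of probability measures on $\bar\Omega$ that satisfies \eqref{eq:weak}. An \textbf{energy solution} on $[s_0,\infty)$ is a family $y(t)\in\mathcal{H}$ that belongs to $L^2(s_0,s_1;L^2)$ for every $s_1>s_0$ and satisfies \eqref{eq:weak}.
\end{definition}

\begin{remark}
On a convex domain, a weak solution of \eqref{eq:sde} is a reflected Brownian motion \cite{tanaka,bh} with generator $\Delta$, run with the clock $\int_0^tw(\mathbf{X}(r),r)\,dr$. Dynkin's formula for $\varphi_k$ shows that its laws form a swarm solution. Our estimates hold for all swarm solutions, so uniqueness for \eqref{eq:sde} is not needed. We work with measures because time-dependent coefficients can produce singular transition probabilities \cite{fk}.
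\end{remark}

\begin{definition}
The \textbf{spectral gap} of a static field $F$ is
\[
\lambda(F)=\inf_u\frac{\int|\nabla u|^2\,dm}{\min_{c\in\mathbb{R}}\int(u-c)^2F\,dm},
\]
where $u$ ranges over nonconstant functions in $H^1(\Omega)$. The \textbf{dissipation} of $z\in L^2$ is $\D_F(z)=\int z^2F^{-1}dm$.
\end{definition}

By Rellich's theorem, the infimum is attained at a Neumann solution of $-\Delta u=\lambda(F)Fu$ with $\int uF\,dm=0$. The infimum can be restricted to a countable set, so $t\mapsto\lambda(F_t)$ is measurable for any field. The definition and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:elem}
\lambda(F)\ge\frac{\lambda_1}{\sup F},\qquad \|z\|_1^2\le\|F\|_1\,\D_F(z).
\end{equation}

We will measure the smoothing effect of $P_s$ by
\begin{align*}
g(s)&=\sup\Big\{\sum_{k\ge1}\frac{e^{-s\lambda_k}\hat z_k^2}{\lambda_k}:\ \hat z_0=0,\ \|z\|_1\le1\Big\},\\
\Gamma(t)&=\exp\Big(\frac2{t^2}\int_0^ts\log g(s)\,ds\Big).
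\end{align*}
The sum equals $\int_s^\infty\langle z,P_rz\rangle\,dr$. The positive and negative parts of $z$ have mass at most $1/2$ and $p_r\ge0$, so $\langle z,P_rz\rangle\le K(r)/2$. Also, the integral from $r$ to $\infty$ is at most $\langle z,P_rz\rangle/\lambda_1$. Therefore,
\begin{equation}\label{eq:g}
g(s)\le\frac12\int_s^rK(r')\,dr'+\frac{K(r)}{2\lambda_1},\qquad r\ge s .
\end{equation}
Thus $g$ and $\Gamma$ are finite and positive. Both are nonincreasing, since $\log\Gamma(t)=2\int_0^1s\log g(ts)\,ds$.

\begin{lemma}\label{lem:heat}
If $\Omega$ is convex with diameter $1$, then $\lambda_1\ge\pi^2$, $K(s)\le e^{1/s}$ for all $s>0$, and $K(s)\le(e/(ns))^{n/2}$ for $s\le1/(2n)$.
\end{lemma}
\begin{proof}
The first claim is the Payne--Weinberger inequality \cite{pw,beb}. On a smooth convex domain of diameter at most $1$, the Harnack inequalities of Wang \cite{wang,wangbook} and of Li and Yau \cite{ly} give, for bounded $f\ge0$, all $\x,\x'$, and $r,s>0$,
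\begin{align*}
(P_sf(\x))^2&\le e^{1/(2s)}P_s(f^2)(\x'),\\
P_sf(\x)&\le(1+r/s)^{n/2}e^{1/(4r)}P_{s+r}f(\x').
\end{align*}
We integrate over $\x'$. The first inequality yields $K(s)=\|P_{s/2}\|_{2\to\infty}^2\le e^{1/s}$. The second, with $r=1/(2n)$, yields $K(s)\le e^{n/2}(1+1/(2ns))^{n/2}$, which implies the last claim.

A general convex $\Omega$ is an increasing union of smooth convex domains $\Omega_j$. The closed forms $\int_{\Omega_j}|\nabla u|^2$ on $L^2(\Omega)$ increase to the Neumann form of $\Omega$. Their semigroups converge strongly by the monotone convergence theorem for forms \cite{simon}, and $m(\Omega_j)\to1$. The kernel bounds therefore pass to the limit.
\end{proof}

\section{ANALYSIS}

\subsection{Well-Posedness}

We first construct the evolution operator of \eqref{eq:pde}, and then show that it governs every swarm solution at positive times. The first step is standard; compare \cite{moussa} for the torus.

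\begin{proposition}\label{prop:U}
For $s\ge0$ and $\nu\in\mathcal{H}$, there is a unique energy solution $y(t)=U(t,s)\nu$ with $y(s)=\nu$. It has the following properties.
\begin{enumerate}
\item[(i)] The energy is locally absolutely continuous, with
\begin{equation}\label{eq:energy}
\frac{d}{dt}\E(y)=-2\int wy\,(y-\hat y_0)\,dm\quad\text{a.e.}
\end{equation}
\item[(ii)] If $w_j\to w$ in measure on $\Omega\times[s,t]$, with common positive upper and lower bounds, then $U_j(t,s)\nu\to U(t,s)\nu$ in $\mathcal{H}$.
\item[(iii)] If $\nu$ is a signed measure, then so is $y(t)$, and $\|y(t)\|_1\le\|\nu\|_1$. Mass and nonnegativity are preserved.
\end{enumerate}
\end{proposition}
\begin{proof}
By \eqref{eq:weak}, the mass $\hat y_0$ is constant. For $z=y-\hat y_0$, the other equations read
\[
\frac{d}{dt}(z,v)_{\mathcal{H}}+\int wzv\,dm=-\hat y_0\int wv\,dm
\]
with $v=\varphi_k$, $k\ge1$. On bounded time intervals, the form $\int wzv\,dm$ is bounded and coercive on the zero-mass subspace of $L^2$, which is densely embedded in that of $\mathcal{H}$. Existence follows from the theorem of Lions \cite[Theorem 10.9]{brezis}. Every energy solution satisfies $(\hat y_k^2/\lambda_k)'=-2\hat y_k\widehat{(wy)}_k$. Integrating and summing with Parseval's identity gives (i). In particular, the energy of a zero-mass solution does not increase, which proves uniqueness.

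For (ii), the same computation with $h=y_j-y$ gives
\begin{align*}
\frac{d}{dt}\E(h)&=-2\int\big(w_jh^2+(w_j-w)yh\big)\,dm\\
&\le\int\frac{(w_j-w)^2y^2}{2w_j}\,dm .
\end{align*}
The time integral tends to zero by dominated convergence.

For (iii), suppose first that $F$ is static and $\nu\in L^2$. Let $S_t$ be the symmetric Markov semigroup of the Dirichlet form $\int|\nabla u|^2dm$, with domain $H^1(\Omega)$, in $L^2(F\,dm)$. Then $y(t)=F\,S_{t-s}(\nu/F)$. The claim holds because $S_t$ is positive and contracts $L^1(F\,dm)$. By composition, it holds if $w$ is piecewise constant in time. For general $w$, we average $w$ over time intervals of length $1/j$ and apply (ii). Finally, a general $\nu$ is approximated by $P_\epsilon\nu$, which has the same mass and satisfies $\|P_\epsilon\nu\|_1\le\|\nu\|_1$ and $\E(P_\epsilon\nu-\nu)\to0$.
\end{proof}

\begin{lemma}\label{lem:nash}
Let $1\le p\le\infty$, $p>n/2$, and $R>0$. There are $A,q\ge1$, depending only on $\Omega,p,R$, such that
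\[
\E(z)\le\sigma\D_F(z)+A\sigma^{-q}\|z\|_1^2,\qquad0<\sigma\le1,
\]
for all static fields with $\|F\|_p\le R$ and all $z\in L^2$ of zero mass.
\end{lemma}
\begin{proof}
We have
\[
2|z(\x)z(\x')|\le z(\x)^2\frac{F(\x')}{F(\x)}+z(\x')^2\frac{F(\x)}{F(\x')} .
\]
By symmetry of $p_r$ and Jensen's inequality,
\[
\langle z,P_rz\rangle\le\|P_rF\|_\infty\D_F(z)\le RK(r)^{1/p}\D_F(z).
\]
We split $\E(z)=\int_0^\infty\langle z,P_rz\rangle\,dr$ at $s\le1$ and use \eqref{eq:K} and \eqref{eq:g}. With $\alpha=1-n/(2p)>0$ and some $C\ge1$, we obtain
\[
\E(z)\le Cs^\alpha\D_F(z)+Cs^{-n/2}\|z\|_1^2 .
\]
It remains to choose $s$ with $Cs^\alpha=\sigma$.
\end{proof}

\begin{lemma}\label{lem:ode}
Let $q\ge1$ and $A,B\ge0$, and let $E\ge0$ be absolutely continuous on $[0,1]$. Suppose that for a.e. $t$ there is $G\ge0$ with $E'\le-2G+B$ and $E\le\sigma G+A\sigma^{-q}$ for all $\sigma\in(0,1]$. Then $E(t)\le C_qAt^{-q}+B$ on $(0,1]$, where $C_q=(q+1)^{q+1}2^{-q}$.
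\end{lemma}
\begin{proof}
The choice $\sigma=2t/(q+1)$ gives $(t^{q+1}E)'\le C_qA+Bt^{q+1}$, which we integrate from $0$ to $t$.
\end{proof}

\begin{proposition}\label{prop:reg}
Every swarm solution is an energy solution on $[s,\infty)$ for each $s>0$. Every probability measure on $\bar\Omega$ is the initial value of a swarm solution.
\end{proposition}
\begin{proof}
Let $0<s\le1\le s_1$, and let $0<a\le w\le b$ on $[0,s_1]$. Put $y_\epsilon=P_\epsilon y$. Since $y\ge0$, we have $ay_\epsilon\le P_\epsilon(wy)\le by_\epsilon$. Summing over coefficients as before gives
\begin{align}
\frac{d}{dt}\E(y_\epsilon)&=-2\int(y_\epsilon-1)P_\epsilon(wy)\,dm\nonumber\\
&\le-2a\|y_\epsilon\|_2^2+2b .\label{eq:moll}
\end{align}
We apply Lemma \ref{lem:nash} to the constant field $1/a$ and to $z=y_\epsilon-1$, for which $\|z\|_1\le2$ and $\|z\|_2\le\|y_\epsilon\|_2$. Lemma \ref{lem:ode} then bounds $\E(y_\epsilon(s))$ independently of $\epsilon$ and $y$. Integrating \eqref{eq:moll} bounds $\sup_{[s,s_1]}\E(y_\epsilon)$ and $\int_s^{s_1}\|y_\epsilon\|_2^2\,dt$ in the same way. Monotone convergence as $\epsilon\downarrow0$ proves the first claim.

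Given a probability measure $\nu$, consider the swarm solutions $U(t,0)P_{1/j}\nu$. For each $k$, their $k$th coefficients are Lipschitz on $[0,s_1]$, uniformly in $j$. They are also bounded in each $L^2(s,s_1;L^2)$. A subsequence thus converges coefficientwise and weakly in these spaces. The limit starts at $\nu$ and satisfies \eqref{eq:weak} for $s>0$, and hence for $s=0$ by continuity.
\end{proof}

\subsection{Coverage}

In this section, we prove the upper bounds for Problem \ref{pr:mix} (Theorem \ref{thm:main}). We follow the difference of two solutions through three time intervals. On the first, a bound in total variation becomes a bound on the energy. On the second, the energy decays. On the third, the energy bound is converted back to total variation. We begin with the last two steps.

\begin{proposition}\label{prop:gap}
For a static field, $\lambda(F)$ is the minimum of $\D_F(z)/\E(z)$ over nonzero $z\in L^2$ of zero mass. For any field, $z\in\mathcal{Z}$, and $t>s$, the solution $z(t)=U(t,s)z$ satisfies
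\begin{align}
\E(z(t))&\le\E(z)\exp\Big(-2\int_s^t\lambda(F_r)\,dr\Big),\label{eq:decay}\\
\|z(t)\|_1^2&\le\E(z)\Big(2\int_s^t\frac{dr}{\|F_r\|_1}\Big)^{-1}.\label{eq:back}
\end{align}
If $F$ is static, the left side of \eqref{eq:back} can be replaced by $\|F\|_1\D_F(z(t))$.
\end{proposition}
\begin{proof}
Given $z\in L^2$ of zero mass, let $u$ be the Neumann solution of $-\Delta u=z$ with $\int uF\,dm=0$. Then $\E(z)=\int|\nabla u|^2dm=\int zu\,dm$, and so
\[
\E(z)^2\le\D_F(z)\int u^2F\,dm\le\D_F(z)\E(z)/\lambda(F).
\]
Equality holds when $u$ is the eigenfunction for $\lambda(F)$. This proves the first claim.

By \eqref{eq:energy}, $\frac{d}{dr}\E(z(r))=-2\D_{F_r}(z(r))$, and \eqref{eq:decay} follows. For a.e. $r\le t$, \eqref{eq:elem} and Proposition \ref{prop:U}(iii) give
\[
\D_{F_r}(z(r))\ge\frac{\|z(r)\|_1^2}{\|F_r\|_1}\ge\frac{\|z(t)\|_1^2}{\|F_r\|_1}.
\]
Integration proves \eqref{eq:back}. In the static case, $\D_F(z(r))$ is itself nonincreasing, because $S_t$ contracts $L^2(F\,dm)$. This gives the last claim.
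\end{proof}

The next result supplies the first step. Its only hypothesis on the field is an upper bound.

\begin{proposition}\label{prop:smooth}
If $F\le1$, then for all $z\in\mathcal{Z}$, $s\ge0$, and $t>0$,
\[
\E(U(s+t,s)z)\le\Gamma(t)\|z\|_1^2 .
\]
\end{proposition}
\begin{proof}
We may take $s=0$ and $\|z\|_1=1$. Let $z(r)=U(r,0)z$ and $E(r)=\E(z(r))$. We may assume $E(t)>0$, so that $L=\log E$ is absolutely continuous on $[0,t]$. For a.e. $r$, we have $z(r)\in L^2$ and $\|z(r)\|_1\le1$. Jensen's inequality with the weights $\hat z_k(r)^2/(\lambda_kE(r))$ gives
\[
g(r)\ge\sum_{k\ge1}\frac{e^{-r\lambda_k}\hat z_k(r)^2}{\lambda_k}\ge E(r)\,e^{-r\|z(r)\|_2^2/E(r)} .
\]
Since $w\ge1$, it follows from \eqref{eq:energy} that
\[
L'(r)\le-\frac{2\|z(r)\|_2^2}{E(r)}\le\frac2r\big(\log g(r)-L(r)\big).
\]
Hence $(r^2L)'\le2r\log g(r)$. Integrating over $[0,t]$ gives $L(t)\le\log\Gamma(t)$.
\end{proof}

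To express the time that these steps require, we set $\ell=\log(e/\theta)\ge1$ and define
\begin{equation}\label{eq:tau}
\tau_n(\theta)=\begin{cases}\theta,&n=1,\\ \theta\,\ell,&n=2,\\ \theta^{2/n}/\min\{n,\ell\},&n\ge3.\end{cases}
\end{equation}

\begin{lemma}\label{lem:T}
Let $\Omega$ be convex with diameter $1$. Then $\Gamma(t)\le e^{2/t}/(2\pi^2)$ for all $t>0$, and $T=164\,\tau_n(\theta)$ satisfies $\theta\,\Gamma(T)\le T/2$.
\end{lemma}
\begin{proof}
Lemma \ref{lem:heat} and \eqref{eq:g} with $r=s$ give $g(s)\le e^{1/s}/(2\pi^2)$, which implies the first claim. Since $\Gamma$ is nonincreasing, it remains to find some $t\le164\,\tau_n(\theta)$ with $\theta\Gamma(t)\le t/2$. We will use the identity
\begin{equation}\label{eq:logmean}
\frac{2}{t^{2}}\int_0^ts\log s\,ds=\log t-\frac12 .
\end{equation}

{\it Case 1: $n=1$.} On $(0,1)$, a measure of zero mass has $\E(z)=\int_0^1z([0,x])^2dx\le\|z\|_1^2/4$. Thus $\Gamma\le1/4$, and we take $t=\theta/2$.

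{\it Case 2: $n=2$ and $\theta\ell>1/8$, or $n\ge3$ and $\theta>e^{-2n}$.} We take $t=3/\ell$. This is at most $24\,\tau_2(\theta)$ or $3e^4\tau_n(\theta)$, respectively, and $3e^4<164$. Since $\theta=e^{1-\ell}$, the first claim gives
\[
\frac{\theta\Gamma(t)}{t}\le\frac{\ell e^{1-\ell/3}}{6\pi^2}\le\frac1{2\pi^2}.
\]

{\it Case 3: $n=2$ and $\theta\ell\le1/8$.} We take $t=2\theta\ell\in[\theta,1/4]$. For $s\le1/4$, \eqref{eq:g} with $r=1/4$ gives
\[
g(s)\le\frac e4\log\frac1{4s}+\frac e{\pi^2}\le\log\frac1s .
\]
By Jensen's inequality and \eqref{eq:logmean}, $\Gamma(t)\le\log(1/t)+1/2\le\ell$, as required.

{\it Case 4: $n\ge3$ and $\theta\le e^{-2n}$.} We take $t=e^3\theta^{2/n}/n$, which is at most $1/(2n)$ and equals $e^3\tau_n(\theta)$. Put $h(s)=s(e/(ns))^{n/2}$. This function is decreasing, and $h(1/(2n))=(2e)^{n/2}/(2n)$. For $s\le r=1/(2n)$, \eqref{eq:g} gives
\[
g(s)\le\frac{h(s)}{n-2}+\frac{(2e)^{n/2}}{2\pi^2}\le\Big(1+\frac n{\pi^2}\Big)h(s)\le e^{n/4}h(s).
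\]
By \eqref{eq:logmean}, $\Gamma(t)\le e^{n/4}e^{(n-2)/4}h(t)$. Hence $\theta\Gamma(t)/t\le\theta(e^2/(nt))^{n/2}=e^{-n/2}<1/2$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $\Omega\subset\mathbb{R}^n$ be convex with diameter $d$, let $F$ be a field satisfying \eqref{eq:class}, and set
\[
T=164\,d^2\bar F\,\tau_n(\theta).
\]
Then any two swarm solutions satisfy, for all $t\ge0$,
\begin{align}
\delta(t)&\le625\exp\Big(-\frac{\pi^2t}{d^2\bar F}\Big),\label{eq:A}\\
\delta(t)&\le2^{\,1-t/(2T)},\label{eq:B}
\end{align}
and, for $t>2T$,
\begin{equation}\label{eq:C}
\delta(t)\le\frac12\exp\Big(-\int_T^{t-T}\lambda(F_r)\,dr\Big).
\end{equation}
If $F$ is static, then every swarm solution has a density for $t>4T$, and
\begin{equation}\label{eq:D}
\big\|y(t)/\mu-1\big\|_\infty\le e^{-\lambda(F)(t-4T)} .
\end{equation}
\end{theorem}
\begin{proof}
By measuring length, field, and time in units of $d$, $\bar F$, and $d^2\bar F$, we may assume $d=\bar F=1$. Define
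\[
\beta(s,t)=\sup\{\|U(t,s)z\|_1:\ z\in\mathcal{Z},\ \|z\|_1\le1\}.
\]
By Proposition \ref{prop:U}, $\beta\le1$ and $\beta(s,t)\le\beta(s,r)\beta(r,t)$ for $s\le r\le t$. By Proposition \ref{prop:reg}, $\delta(t)\le\beta(s,t)$ for $0<s\le t$. It suffices to bound $\beta(s,t)$ and let $s\downarrow0$.

Let $t_1,t_2>0$ with $t_1+t_2\le t-s$. We apply Proposition \ref{prop:smooth} on $[s,s+t_1]$, estimate \eqref{eq:decay} on $[s+t_1,t-t_2]$, and estimate \eqref{eq:back} on $[t-t_2,t]$. This gives
\begin{equation}\label{eq:three}
\beta(s,t)^2\le\frac{\theta\,\Gamma(t_1)}{2t_2}\exp\Big(-2\int_{s+t_1}^{t-t_2}\lambda(F_r)\,dr\Big).
\end{equation}
For $t_1=t_2=T$, the first factor is at most $1/4$ by Lemma \ref{lem:T}. This proves \eqref{eq:C}. It also shows that $\beta(s,s+2T)\le1/2$, and iteration gives $\beta(s,t)\le2^{1-(t-s)/(2T)}$. This proves \eqref{eq:B}.

Next, take $t_1=1/\pi$ and $t_2=1/(2\pi^2)$. We have $\lambda(F_r)\ge\pi^2$ by \eqref{eq:elem} and Lemma \ref{lem:heat}, and $\Gamma(t_1)\le e^{2\pi}/(2\pi^2)$. Hence
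\[
\beta(s,t)^2\le\tfrac12e^{4\pi+1}e^{-2\pi^2(t-s)} .
\]
This also holds for $t-s<t_1+t_2$, where the right side exceeds $1$. Since $e^{2\pi+1/2}/\sqrt2<625$, we obtain \eqref{eq:A}.

Finally, let $F$ be static and put $Q_tu=S_tu-\int u\,d\mu$. For $u\in L^2$, the function $z=\mu\,Q_0u$ has zero mass and $\|z\|_1\le2\|u\|_{L^1(\mu)}$. Proposition \ref{prop:smooth} and the last claim of Proposition \ref{prop:gap} give
\begin{align*}
\|Q_{2T}u\|_{L^2(\mu)}^2&=\|F\|_1\D_F(U(2T,0)z)\\
&\le\frac{\theta\,\Gamma(T)}{2T}\|z\|_1^2\le\|u\|_{L^1(\mu)}^2 .
\end{align*}
By self-adjointness, $Q_{2T}$ also maps $L^2(\mu)$ to $L^\infty$ with norm at most $1$. By the spectral theorem, $Q_r$ has norm $e^{-\lambda(F)r}$ on $L^2(\mu)$. Thus $Q_r=Q_{2T}Q_{r-4T}Q_{2T}$ has norm at most $e^{-\lambda(F)(r-4T)}$ from $L^1(\mu)$ to $L^\infty$ for $r\ge4T$. We apply this with $r=t-s$ and $u=y(s)/\mu$, and let $s\downarrow0$ through times at which $y(s)\in L^2$. This proves \eqref{eq:D}.
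\end{proof}

Estimate \eqref{eq:C} shows that, apart from two intervals of length $T$, swarms merge at least at the time average of the instantaneous spectral gaps, however fast the field switches.

\begin{remark}
The field estimation method of \cite{eab} requires a time $T_1$, fixed in advance, at which the swarm is close to the target of a static field. For $0<\epsilon<1$, estimate \eqref{eq:D} shows that $T_1=4T+\pi^{-2}d^2\bar F\log(1/\epsilon)$ gives a relative error of at most $\epsilon$ a.e. on $\Omega$. With $\theta=1$, this choice uses only the diameter and an upper bound on the sensor readings.
\end{remark}

\begin{remark}
If a measured signal $f\ge0$, $f\not\equiv0$, vanishes on part of the domain, the agents can use $F=f+\epsilon$. This changes the target by at most $2\epsilon/\|f\|_1$ in $L^1$, and the bounds above do not deteriorate as $\epsilon\downarrow0$.
\end{remark}

The same steps apply without convexity and without a uniform bound on the peak of the field.

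\begin{theorem}\label{thm:lip}
Let $\Omega$ be a bounded connected Lipschitz domain, let $F$ be a field, and consider any two swarm solutions.
\begin{enumerate}
\item[(i)] If $\int_0^\infty\|F_t\|_1^{-1}dt=\infty$, then $\delta(t)\to0$.
\item[(ii)] If $\sup_t\|F_t\|_p\le R$, where $p\ge1$ and $p>n/2$, then there are $M,\omega>0$, depending only on $\Omega,p,R$, such that $\lambda(F_t)\ge\omega$ for all $t$ and
\[
\delta(t)\le M\exp\Big(-\int_1^{t-1}\lambda(F_r)\,dr\Big),\qquad t>2 .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
By Proposition \ref{prop:reg}, $y_1(1)-y_2(1)\in\mathcal{Z}$, so (i) follows from \eqref{eq:back}. For (ii), Lemma \ref{lem:nash} with $\sigma=1$ and \eqref{eq:elem} give $\E\le(1+AR)\D_{F_t}$ on functions of zero mass. Hence $\lambda(F_t)\ge(1+AR)^{-1}$ by Proposition \ref{prop:gap}. Proposition \ref{prop:U} and Lemmas \ref{lem:nash} and \ref{lem:ode}, with $B=0$, give $\E(U(s+1,s)z)\le C_qA\|z\|_1^2$ for $z\in\mathcal{Z}$. We use this in place of Proposition \ref{prop:smooth} in the derivation of \eqref{eq:three}, with $t_1=t_2=1$. The claim follows with $M^2=C_qAR/2$.
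\end{proof}

\subsection{Field Tracking}

Two swarms can merge without being close to the instantaneous target. Closeness follows when the target moves slowly, which answers Problem \ref{pr:track}. Let $b(t)$ be the minimum of $1$ and the right sides of \eqref{eq:A} and \eqref{eq:B}.

\begin{theorem}\label{thm:track}
In the setting of Theorem \ref{thm:main}, suppose that $t\mapsto F_t$ is continuous in $L^1$ and that $\|\mu_t-\mu_s\|_1\le V|t-s|$. Then every swarm solution satisfies
\[
\|y(t)-\mu_t\|_1\le2b(t)+V\min\{d^2\bar F,\,5T\}.
\]
\end{theorem}
\begin{proof}
Fix $t>0$, put $t_i=it/j$, and let $U_j$ be the evolution operator of the field that equals $F_{t_i}$ on $[t_i,t_{i+1})$. This field satisfies \eqref{eq:class}, and $\mu_{t_i}$ is stationary on that interval. Hence
\[
U_j(t,0)\mu_0-\mu_t=\sum_{i=1}^jU_j(t,t_i)(\mu_{t_{i-1}}-\mu_{t_i}).
\]
The proof of Theorem \ref{thm:main} shows that $\beta(s,t)\le b(t-s)$ for every such field. Since $b\le1$ is nonincreasing, the sum has norm at most $V(t/j+\int_0^\infty b)$. By Proposition \ref{prop:U}(ii), letting $j\to\infty$ gives $\|U(t,0)\mu_0-\mu_t\|_1\le V\int_0^\infty b$. This integral is at most $\pi^{-2}(1+\log625)d^2\bar F\le d^2\bar F$, and also at most $2T(1+1/\log2)\le5T$. Finally, $\|y(t)-U(t,0)\mu_0\|_1\le2b(t)$ by Theorem \ref{thm:main}.
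\end{proof}

\section{EXAMPLES}

We test the estimates on three families of static fields for which lower bounds can be computed.

{\it Case 1: the exponents.} Let $u$ be the eigenfunction for $\lambda(F)$, scaled so that $\|Fu\|_1=2$. The positive and negative parts of $Fu$ are probability densities. The energy solutions that start from them have $\delta(t)=e^{-\lambda(F)t}$, so the exponents in \eqref{eq:C} and \eqref{eq:D} are exact for every static field. For $F\equiv\bar F$ on $(0,L)\times(0,\epsilon)^{n-1}$ with $\epsilon<L$, we have $\lambda(F)=\pi^2/(L^2\bar F)$, and $d\to L$ as $\epsilon\to0$. Thus the constant $\pi^2$ in \eqref{eq:A} cannot be increased in any dimension.

The other two cases use the following bound.

\begin{lemma}\label{lem:low}
Let $F$ be static, and let $\varphi\in C(\bar\Omega)$ lie in the $L^2$ domain of the Neumann Laplacian, with $|\Delta\varphi|\le F$ a.e. If $J=\max\varphi-\min\varphi>0$, then there are two swarm solutions with $\delta(t)\ge1/2$ for all $t\le J/8$.
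\end{lemma}
\begin{proof}
Choose bounded initial probability densities with $\langle y_1(0)-y_2(0),\varphi\rangle\ge3J/4$, and take the energy solutions. Equation \eqref{eq:weak} extends to the test function $P_\epsilon\varphi$ by summation, and to $\varphi$ as $\epsilon\downarrow0$. Since $|w\Delta\varphi|\le1$, it gives $|\langle y_i(t)-y_i(0),\varphi\rangle|\le t$. Hence $J\delta(t)\ge\langle y_1(t)-y_2(t),\varphi\rangle\ge3J/4-2t$.
\end{proof}

Let $h\ge0$ be a bounded radial function on the unit ball $B^k\subset\mathbb{R}^k$, with mean $\bar h>0$. Define
\[
F=\max\{h,\bar h\},\quad\varphi'(r)=-r^{1-k}\!\int_0^r\!(h-\bar h)s^{k-1}ds .
\]
Then $\varphi'(1)=0$ and $|\Delta\varphi|=|h-\bar h|\le F$. For $k\ne2$, Fubini's theorem gives
\begin{equation}\label{eq:osc}
\varphi(0)-\varphi(1)=\int_0^1h(s)\frac{s-s^{k-1}}{k-2}\,ds-\frac{\bar h}{2k}.
\end{equation}
For $k=2$, the fraction under the integral is replaced by $s\log(1/s)$. If $h$ is the indicator of a concentric ball with volume fraction $v$, then \eqref{eq:osc} equals
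\[
J_k(v)=\frac{v^{2/k}-v}{2(k-2)}\ \ (k\ne2),\qquad J_2(v)=\frac v4\log\frac1v .
\]

{\it Case 2: a single peak.} These fields complete the solution of Problem \ref{pr:mix}.

\begin{theorem}\label{thm:sharp}
For all $n\ge1$, $\theta\in(0,1]$, and $d,\bar F>0$, the worst-case mixing time of Problem \ref{pr:mix} lies between
\[
10^{-4}\,d^2\bar F\,\tau_n(\theta)\quad\text{and}\quad10^{3}\,d^2\bar F\,\tau_n(\theta).
\]
The lower bound holds already for static fields.
\end{theorem}
\begin{proof}
By \eqref{eq:B}, $\delta(t)\le1/4$ for $t\ge6T$, which gives the upper bound. For the lower bound, let $v=\theta/2$ and $k\le n$. We extend $F$ and $\varphi$ to $\Omega=B^k\times(0,n^{-1/2})^{n-k}$, independently of the added coordinates. Then $d^2\le5$, $F\le1$, and $\|F\|_1\le2v=\theta$. By Lemma \ref{lem:low} and scaling, it suffices to find $k$ with $J_k(v)\ge\tau_n(\theta)/250$.

For $n=1$, we have $J_1(v)\ge\theta/8$. For $n=2$, we have $J_2(v)\ge(\log2)\,\theta\ell/8$. For $n\ge3$, take $k=\min\{n,\lceil\ell\rceil+2\}\ge3$. Then $k-2\le2\min\{n,\ell\}$. Moreover, $\theta^{2/k}\ge e^{-2}\theta^{2/n}$, because either $k=n$ or $k\ge\ell$. Since $v\le1/2$,
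\[
v^{2/k}-v\ge(1-2^{-1/3})\,2^{-2/3}\,\theta^{2/k}.
\]
It follows that $J_k(v)\ge\frac14(1-2^{-1/3})2^{-2/3}e^{-2}\,\tau_n(\theta)$, and this constant exceeds $1/250$.
\end{proof}

{\it Case 3: critical integrability.} We show that Theorem \ref{thm:lip}(ii) fails on $B^n$ for $1\le p\le n/2$. By Lemma \ref{lem:low}, it suffices to make \eqref{eq:osc} arbitrarily large while $\|F\|_{n/2}$ stays bounded. For $n=2$, we divide the indicator above by $v$. Then $\|F\|_1\le2$, and \eqref{eq:osc} equals $\frac14\log(1/v)$. For $n\ge3$, we take $h_j(r)=\min\{j,\,r^{-2}/\log(e/r)\}$. These functions are bounded in $L^{n/2}$ because $\int_0^1r^{-1}(\log(e/r))^{-n/2}dr<\infty$. However, \eqref{eq:osc} diverges as $j\to\infty$ because $\int_0^1r^{-1}(\log(e/r))^{-1}dr=\infty$.

\section{CONCLUSIONS}

In this work, we have extended the coverage theorem of \cite{eab} to arbitrary initial distributions and measurable time-varying fields. On convex domains, the estimates are explicit and do not depend on the lower bound of the field. The exponential rate is optimal, and the mixing time is optimal up to absolute constants. In particular, arbitrary time variation increases the worst-case mixing time by at most an absolute factor.

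We have not optimized the constants $625$ and $164$. We have proved the pointwise estimate \eqref{eq:D} only for static fields, and we do not know whether the ratio of two solutions obeys a similar bound for time-varying ones. It would also be useful to obtain corresponding estimates for discrete-time controllers and for nonholonomic agents.

\end{document}
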